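# A Sharp Three-Fifths Expressivity Threshold for Max-Pooled Geometric Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant point-cloud models often evaluate a feature on every $k$-point subcloud and pool the results. Sum pooling records how often each shape occurs, whereas max pooling records only which shapes occur. How large must $k$ be once the counts are lost? We give the exact answer in three dimensions for all sufficiently large $N$: the set of shapes determines every $N$-point cloud if and only if $k\ge 3\lfloor (N+2)/5\rfloor$. The constant $3/5$ comes from the pentagon. Every pair that requires linear order consists of coaxial regular polygons with a few vacancies, together with points on the axis, and the hardest pairs have exactly two vacancies. We also determine how much is lost below the threshold. For $k=o(N)$, the largest number of points in which two indistinguishable clouds can differ is $(1+o(1))N\big(1-(k/N)^{1/k}\big)$. At third order, the first failure moves from six neighbors to five. The results hold for Gram matrices and for distance matrices, where they determine how many of Gromov's curvature sets identify a large finite subset of $\mathbb R^3$.

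## 1 Introduction

A common way to build a geometric invariant is to describe each small subcloud by its inner products or distances and then aggregate over subclouds. Atomistic descriptors aggregate by summation. Networks in the PointNet family take a maximum (Qi et al., 2017), including networks whose inputs are rotation-invariant pair features (Deng et al., 2018). A maximum depends only on the set underlying a multiset (Xu et al., 2019), so the two choices pose different reconstruction problems.

The summed version has been studied closely. It has collisions at orders two and three (Pozdnyakov et al., 2020) and through order seven (Domina & Ceriotti, 2026). Anonymous (2027) identifies the third-order correlation with the *deck* of three-point Gram matrices, and proves that this deck first fails at six neighbors. In these works each card of the deck comes with its multiplicity. Graph theory suggests that the multiplicities might be dispensable: Harary (1964) conjectured that the set of vertex-deleted subgraphs already determines any graph on at least four vertices.

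We ask the corresponding question for Gram decks. The only general upper bound we know for it is the trivial one, $k=N$. Our results are:

1. For large $N$, the exact order needed without multiplicities is $3\lfloor (N+2)/5\rfloor$. The lower bound holds for every $N\ge3$.
2. We describe all pairs that need order $\varepsilon N$, and reduce those beyond $4N/7$ to three vacancy angles.
3. For every $k=o(N)$, we find the worst-case number of unrecovered points, with its leading constant.
4. Third-order max pooling is injective through four points and fails at five. Eighth-order max pooling already fails on ten vertices of an icosahedron.

These are worst-case statements about a single pooling step. Logarithmic order suffices if the counts are kept, and order four suffices if a second, nested pooling step is allowed.

## 2 Representation and reconstruction problem

A *cloud* is a set $X=\{x_1,\dots,x_N\}\subset\mathbb R^3$ of distinct points. Throughout, $\mathcal G$ is either $O(3)$ or the full Euclidean group $E(3)$, and *congruent* means related by $\mathcal G$. Our theorems hold for both choices.

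A *card* of order $j$ is the congruence class of a $j$-point subset. Up to relabeling, it is a principal submatrix of the Gram matrix when $\mathcal G=O(3)$, and of the distance matrix when $\mathcal G=E(3)$. The deck $\mathcal D_k(X)$ is the multiset of cards of order at most $k$. The *set deck* is its support,
$$\mathcal S_k(X)=\{[S]:S\subset X,\ 1\le|S|\le k\}.$$

Let $G_X$ denote the Gram or distance matrix, as appropriate. For a continuous function $\phi$ of $k\times k$ matrices, put
$$M_\phi(X)=\max_{(i_1,\dots,i_k)\in[N]^k}\phi\big(G_X[i_1,\dots,i_k]\big).$$

**Lemma 1 (Pooling–support equivalence).** *We have $M_\phi(X)=M_\phi(Y)$ for every $\phi$ if and only if $\mathcal S_k(X)=\mathcal S_k(Y)$.*

*Proof.* Since indices may repeat, the set of matrices in the maximum carries the same information as $\mathcal S_k$. Equal sets give equal maxima. If a matrix $A$ occurs for only one cloud, take $\phi=-\|\cdot-A\|$. □

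Let $X,Y$ be noncongruent $N$-point clouds. A *witness* is a subset of one cloud with no congruent copy in the other. Let $w(X,Y)\le N$ be the least size of a witness. The set decks agree exactly when $k<w(X,Y)$. The least order that reconstructs every $N$-point cloud is therefore
$$K(N)=\max_{X\not\cong Y}w(X,Y).$$

## 3 Sharp expressivity threshold

**Theorem 1 (Three-fifths threshold).** *For every $N\ge3$,*
$$K(N)\ \ge\ 3\left\lfloor\frac{N+2}{5}\right\rfloor ,$$
*and there is an absolute constant $N_0$ such that equality holds for all $N\ge N_0$. In particular, for $k\ge N_0$ the set deck $\mathcal S_k$ first fails at $5\lfloor k/3\rfloor+3$ points.*

All our collisions come from deleting points of a symmetric set. Let $W$ be a finite set invariant under a subgroup $\Gamma\le\mathcal G$. We say that $Z\subset W$ *blocks* $H\subset W$ if $Z$ meets $gH$ for every $g\in\Gamma$.

**Lemma 2 (Hidden vacancies).** *If no set of at most $k$ points blocks $H$, then $\mathcal S_k(W\setminus H)=\mathcal S_k(W)$.*

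*Proof.* Any $S\subset W$ with $|S|\le k$ misses some $gH$. Then $g^{-1}S\subset W\setminus H$. □

**The pentagon pair.** Put $m=\lfloor(N+2)/5\rfloor$. Let $W$ consist of a regular $5m$-gon on the unit circle about the origin and $N+2-5m$ points on its axis. Let $\Gamma$ be the group of rotations of the polygon about that axis. Obtain $X$ by deleting two vertices $72^\circ$ apart, and $Y$ by deleting two vertices $144^\circ$ apart.

The polygon splits into $m$ regular pentagons. The images of the first deleted pair are their sides, and the images of the second are their diagonals. Each family forms $m$ disjoint five-cycles, so blocking it takes $3m$ points. Hence $\mathcal S_{3m-1}(X)=\mathcal S_{3m-1}(Y)$. However, the invariant
$$V(X)=\sum_{i<j}\|x_i-x_j\|^2=N\sum_i\|x_i\|^2-\Big\|\sum_ix_i\Big\|^2 \tag{1}$$
satisfies $V(Y)-V(X)=2\cos72^\circ-2\cos144^\circ=\sqrt5$. This proves the lower bound in Theorem 1.

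The upper bound follows from a description of all hard pairs.

**Proposition 1 (Shape of the obstruction).** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $X,Y$ be noncongruent $N$-point clouds with $N\ge C$ and $w(X,Y)\ge\varepsilon N$.*

*(a) After replacing $X$ by a congruent copy,*
$$X=(\Omega\setminus H_X)\cup A,\qquad Y=(\Omega\setminus H_Y)\cup A. \tag{2}$$
*Here $\Omega$ is a union of at most $C$ regular $n$-gons with a common axis, $A$ lies on that axis, and the vacancy sets $H_X,H_Y\subset\Omega$ satisfy $1\le|H_X|=|H_Y|\le C$.*

*(b) If $\varepsilon>4/7$, this representation can be chosen so that each vacancy set is a pair on one circle about the axis. The two angular separations are distinct members of $\{72^\circ,120^\circ,144^\circ\}$. Moreover, $5$ divides $|\Omega|$ and $w(X,Y)=3|\Omega|/5$.*

Supplementary Sections S1–S3 contain the proof.

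*Proof of the upper bound in Theorem 1.* Let $N$ be large. If $w<0.59N$, then $w\le3(N-2)/5\le3\lfloor(N+2)/5\rfloor$. Otherwise Proposition 1(b) gives $w=3|\Omega|/5$, where $|\Omega|=N+2-|A|\le N+2$ is a multiple of five. □

**Why the constant is three-fifths.** A suitably chosen anchor of two or three points has only $O(N)$ placements in $Y$. Each placement can be refuted by one more point of $X$, and a small random sample refutes nearly all placements that fit badly. A pair with no small witness must therefore have linearly many almost perfect alignments. These generate a finite group, and a large finite group of isometries of $\mathbb R^3$ has an axis.

The problem then becomes one of blocking vacancies. The images of a vacant pair form a matching or a union of $q$-cycles, and blocking a $q$-cycle takes a fraction $\lceil q/2\rceil/q$ of its vertices. The largest fractions are $2/3$, $3/5$ and $4/7$. Both clouds must hide their vacancies, and they must do so with different angles. Triangles supply only one angle, whereas pentagons supply two.

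**Below the threshold.** The two clouds of the pentagon pair differ in only one point. To measure the loss at lower orders, define
$$\delta(X,Y)=\min_{g\in\mathcal G}|gX\setminus Y|,\qquad \Delta_k(N)=\max\{\delta(X,Y):\mathcal S_k(X)=\mathcal S_k(Y)\},$$
where the maximum is over $N$-point clouds.

**Theorem 2 (Sharp partial reconstruction).** *If $N\to\infty$ and $1\le k=o(N)$, then*
$$\Delta_k(N)=(1+o(1))\,N\left(1-(k/N)^{1/k}\right).$$

At order $k\sim\kappa\ln N$, the fraction of points guaranteed to be recovered thus tends to $e^{-1/\kappa}$. For $\ln N\ll k\ll N$, the worst-case loss is asymptotic to $(N/k)\ln(N/k)$ points. The proof is in S4.

**Theorem 3 (Third order).** *The set deck $\mathcal S_3$ reconstructs all $N$-point clouds if and only if $N\le4$.*

Section 5 gives the collisions, and S5 proves injectivity.

## 4 Consequences for learning

Call $f(M_{\phi_1},\dots,M_{\phi_r})$ a *max-pooled model of order $k$*, where $r$ is arbitrary and $f,\phi_1,\dots,\phi_r$ are continuous.

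**Corollary 1 (Universality and an error floor).** *Let $N\ge N_0$. Max-pooled models of order $k$ uniformly approximate every continuous invariant target on every compact set of $N$-point clouds if and only if $k\ge3\lfloor(N+2)/5\rfloor$. Below this order, and for every $N\ge3$, each such model has error at least $\sqrt5/2$ for the target $V$ on one member of the pentagon pair.*

*Proof.* At or above the threshold, the continuous invariants $M_\phi$ separate congruence classes, by Lemma 1 and Theorem 1. The Stone–Weierstrass theorem gives density. Below the threshold, the model makes the same prediction on two clouds whose targets differ by $\sqrt5$. □

The target $V$ is a sum over pairs, so sum pooling computes it at order two. The gap between the two poolings also appears in the order needed for complete reconstruction.

**Proposition 2 (Restoring multiplicities).** *The deck $\mathcal D_k$ reconstructs every $N$-point cloud for some $k\le\log_2N+O(1)$.*

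This is an instance of the classical counting method for reconstruction (see Alon et al., 1989). We prove it in S6 for comparison and do not claim that it is optimal. Together with Theorem 1, it shows that discarding multiplicities raises the required order at least exponentially.

## 5 Small collision families

Lemma 2 also gives small collisions that exceed the formula in Theorem 1. In each row of Table 1, $\Gamma$ is the symmetry group of $W$ and the deleted points are unit vectors. The two deleted pairs have different inner products, so the resulting clouds are noncongruent by (1).

*Table 1: Exact collisions obtained from two vacancies.*

| Parent set $W$ | $N$ | Set decks agree through order | $3\lfloor(N+2)/5\rfloor$ |
|---|---|---|---|
| Regular heptagon | 5 | 3 | 3 |
| Regular icosahedron | 10 | 8 | 6 |
| Icosahedral orbits of sizes 120, 12 and 1 | 131 | 79 | 78 |

**Heptagon.** Delete two vertices one step apart, or two steps apart. The images of either pair form a seven-cycle, which three points cannot block. Adding common points on the axis gives a third-order collision for every $N\ge5$.

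**Icosahedron.** Distinct unit vertices have inner product $\pm1/\sqrt5$ or $-1$, and $\Gamma$ is transitive on the pairs of each kind. Delete a pair with product $1/\sqrt5$, or a pair with product $-1/\sqrt5$.

Any four vertices contain pairs of both kinds. If $1/\sqrt5$ were absent, their sum would have squared norm at most $4-12/\sqrt5<0$. If $-1/\sqrt5$ were absent, there could be no antipodal pair, because a third vertex has product $-1/\sqrt5$ with one of its members. All six products would then equal $1/\sqrt5$, giving a Gram matrix of rank four. Thus eight points block neither deleted pair.

These two clouds are the idealized boron skeletons of *ortho*- and *meta*-carborane.

**A free icosahedral orbit.** Choose order-three rotations $a,b$ of the icosahedron with different axes. Choose a unit vector $p$ with trivial stabilizer and $p\cdot ap\ne p\cdot bp$. Let $W$ consist of its 120-point orbit, the icosahedron and the origin. Delete $\{p,ap\}$ or $\{p,bp\}$. The images of either pair are the edges of 40 disjoint triangles, so blocking takes 80 points. Consequently $N_0\ge132$.

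## 6 Relation to geometric learning and reconstruction

**Other limits on expressivity.** Hordan et al. (2026) show that separating $N$-point clouds in fixed dimension requires polynomial degree $\Theta(N^2)$. Our features have unrestricted degree, and the loss comes only from pooling. The collisions of Domina & Ceriotti (2026) preserve multiplicities, so they are also set-deck collisions. Their seventh-order example has 9,912 points, whereas ten points suffice at order eight without multiplicities.

Keeping an anchor fixed removes the obstruction, as in the triplet descriptors of Nigam et al. (2024). For each ordered triple, first form the set of four-point matrices that extend it, and then pool these sets over triples. A triple spanning the linear span of $X$ recovers all coordinates from the Gram entries. Nested pooling is therefore complete for $O(3)$ at order four, and also for $E(3)$ after centering the cloud.

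**Curvature sets.** For $\mathcal G=E(3)$, the set deck $\mathcal S_k$ is equivalent to the $k$-th curvature set of Gromov (1999); see also Mémoli (2012). An $N$-point metric space is determined by its $N$-th curvature set (see De Gregorio et al., 2020). Menger (1928) proved that a metric space embeds in $\mathbb R^3$ if all its subsets of at most six points do. Theorem 1 therefore implies that, for large $N$, the curvature set of order $3\lfloor(N+2)/5\rfloor$ identifies each $N$-point subset of $\mathbb R^3$ among all $N$-point metric spaces. No smaller order does so for every subset.

**Combinatorial ingredients.** Set reconstruction of graphs was studied by Harary (1964) and Manvel (1976). The sampling bound in S1 and the random patterns in S4 adapt arguments about covering groups by translates (Newman, 1967; Bollobás et al., 2011) and about universal sets (Alon et al., 2009). The approximation of almost invariant sets by invariant ones was studied by Brailovsky et al. (1995). Packing translates along a shortest word, as in S2, is the standard way to bound the diameter of a dense Cayley graph. The sides and diagonals of a pentagon are the familiar coloring behind the Ramsey bound $R(3,3)>5$. Our contribution is the reduction of arbitrary clouds to rings, the classification of the vacancies, and the resulting sharp thresholds.

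## 7 Limitations and conclusion

We compare single-species clouds of the same cardinality, using exact equality of cards. The hard pairs are highly symmetric, and our results do not estimate how often real data come close to them. Theorem 2 counts displaced points and does not measure how far they move.

The constant $N_0$ is effective but has not been optimized. For $O(3)$ the proof permits $N_0=10^8$, while Section 5 shows that $N_0\ge132$. The true value remains open.

The ratio $3/5$ also depends on the dimension. In $\mathbb R^5$, take the product of an icosahedron and a regular $n$-gon, and delete the pairs of Section 5 from one icosahedral fiber. Blocking takes at least $9n$ of the $12n$ points, so the ratio for this family is at least $3/4$.

In three dimensions, one max-pooling step recovers all but a vanishing fraction of any cloud once its order grows faster than $\ln N$. To recover every large cloud exactly, its cards must contain three-fifths of the points.

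**Reproducibility statement.** No proof uses computer calculation. The supplement relies on Chernoff's inequality and on the classification of finite subgroups of $SO(3)$: each is cyclic, dihedral, or of order at most 60.

---

# Supplementary Material

## S1 Witnesses and anchors

Fix noncongruent $N$-point clouds $X,Y$ and write $w=w(X,Y)$. An *axis* is any line if $\mathcal G=E(3)$, and a line through the origin if $\mathcal G=O(3)$. For $S\subset X$ and $g\in\mathcal G$, put
$$T(S)=\{g\in\mathcal G:gS\subset Y\},\qquad d(g)=|gX\setminus Y|\ge1.$$
For each $g\in T(S)$, add to $S$ one point of $X$ that $g$ sends outside $Y$. The result is a witness, so
$$w\le|S|+|T(S)|. \tag{S1}$$

**Lemma 3 (An anchor with few placements).** *There is an absolute constant $c$ such that, if $w>4$, then $X$ contains a set $B$ of at most three points with the following properties.*

1. *The set $B$ lies on no axis.*
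2. *For each $b\in B$ and $y\in Y$, at most $c$ elements $g\in T(B)$ satisfy $gb=y$.*

*In particular, $|T(B)|\le cN$. The same bounds hold for placements of $B$ in $X$. For $O(3)$ one may take $c=10$.*

*Proof.* The clouds have the same cards of order at most four. Suppose that $X$ lies on an axis. Then so does $Y$. Let $S\subset X$ be one nonzero point for $O(3)$, or a diametral pair for $E(3)$. The elements of $T(S)$ have at most two distinct restrictions to the axis of $X$. One further point refutes each restriction, giving $w\le4$. Hence $X$ lies on no axis.

*The group $O(3)$.* Let $B=\{a,b\}$ be a linearly independent pair in $X$ with the smallest angle $\theta$. The corresponding minimum for $Y$ is also $\theta$. Fix $ga=y$. The possible points $gb$ have equal norms and make angle $\theta$ with $y$. Any two of them make an angle of at least $\theta$, by minimality or because they are antipodal. Their azimuths about $y$ therefore differ by an angle $\psi$ with
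$$\cos^2\theta+\sin^2\theta\cos\psi\le\cos\theta,\qquad\text{so}\qquad\cos\psi\le\frac{\cos\theta}{1+\cos\theta}<\frac12.$$
There are thus at most five choices for $gb$, and each leaves two choices for $g$. The same argument applies with $a$ and $b$ exchanged.

*The group $E(3)$.* Let $B$ be a noncollinear triple in $X$ of least diameter $D$. Every subset of $Y$ with diameter less than $D$ is then collinear. The ball of radius $D$ about $y$ is covered by 64 cubes of side $D/2$, so the points of $Y$ in that ball lie on 64 lines. A sphere about $y$ of radius at most $D$ consequently contains at most 128 points of $Y$. Once one point of $B$ is sent to $y$, each of the other two has at most 128 possible images. We may take $c=2\cdot128^2$.

Both arguments apply equally with $X$ as the target. □

Now let $1\le h\le N$, and add $j$ independent uniform points of $X$ to $B$. An element $g\in T(B)$ with $d(g)\ge h$ sends all of them into $Y$ with probability at most $(1-h/N)^j$. Applying (S1) and taking expectations gives
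$$w\le3+j+cN(1-h/N)^j+\big|\{g\in T(B):d(g)<h\}\big|. \tag{S2}$$

## S2 Reduction to rings with vacancies

Given an axis $\ell$, let $R_n$ be the cyclic group of $n$ rotations about it.

**Lemma 4 (Rigidity of rings).** *Let $\Omega$ be a finite $R_n$-invariant set, disjoint from $\ell$, that lies on at most $r$ circles with axis $\ell$. Suppose that $Z\subset\Omega$ meets every $R_n$-orbit in $\Omega$ and has at least $2r+3$ points on one of these circles. If $g\in\mathcal G$ and $gZ\subset\Omega\cup\ell$, then $g\ell=\ell$ and $g\Omega=\Omega$.*

*Proof.* A circle meets a line, or a different circle, in at most two points. The image of the circle containing $2r+3$ points of $Z$ must therefore be one of the $r$ circles. Hence $g\ell=\ell$, and so $gZ\subset\Omega$. Since $g$ normalizes $R_n$, it maps orbits to orbits. Every orbit in $\Omega$ meets $Z$, so $g\Omega\subset\Omega$. Equality follows from finiteness. □

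We prove Proposition 1(a) together with the following assertion.

> **Pinning property.** Let $\Gamma$ be the group of elements of $\mathcal G$ preserving $\ell$, $\Omega$ and $A$. Each cloud contains a set $P$ of at most $C$ points such that every $g\in\mathcal G$ mapping $P$ into the other cloud belongs to $\Gamma$.

Assume $w\ge\varepsilon N$. In this section, implied constants depend only on $\varepsilon$, and $N$ is large in terms of $\varepsilon$.

### S2.1 Many almost perfect alignments

Choose an integer $h=O(1)$ with $ce^{-\varepsilon h/5}\le\varepsilon/5$, and let $j=\lfloor\varepsilon N/4\rfloor\ge\varepsilon N/5$. The first three terms in (S2) total at most $\varepsilon N/2$. Therefore
$$U_0=\{g\in T(B):d(g)<h\}\qquad\text{satisfies}\qquad|U_0|\ge\varepsilon N/2.$$
Move $X$ and $B$ by one element of $U_0$, so that the identity now belongs to $U_0$. Then $|X\setminus Y|=|Y\setminus X|<h$.

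Define $\mu(g)=|gY\setminus Y|$. This function satisfies
$$\mu(g^{-1})=\mu(g),\qquad\mu(gg')\le\mu(g)+\mu(g').$$
For $u\in U_0$ we have $\mu(u)\le|uY\setminus uX|+|uX\setminus Y|<2h$.

### S2.2 The alignments generate a finite group

Set $t=\lceil4c/\varepsilon\rceil$ and $L=2h(3t+1)$. We first show that
$$\big|\{g\in\mathcal G:\mu(g)\le L\}\big|\le2cN. \tag{S3}$$
An element $g$ of this set sends at most $L$ points of $Y$ outside $Y$. By Lemma 3, each such point belongs to $uB$ for at most $3c$ elements $u\in U_0$. Thus $gu\in T(B)$ for at least $|U_0|-3cL\ge|U_0|/2$ choices of $u\in U_0$. On the other hand, each fixed $u$ admits at most $|T(B)|\le cN$ elements $g$ with $gu\in T(B)$. Counting the pairs $(g,u)$ proves (S3).

Let $\Lambda$ be the group generated by $U=U_0\cup U_0^{-1}$. Suppose that some element has word length at least $3t$ in these generators. Prefixes of a shortest word for it give elements $g_0,\dots,g_t$ of lengths $0,3,\dots,3t$. Every element of $g_iU$ has length within one of $3i$, so the sets $g_iU$ are disjoint. Their union has at least $(t+1)\varepsilon N/2>2cN$ elements, all with $\mu\le L$. This contradicts (S3).

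Hence $\Lambda$ is finite, $|\Lambda|\ge\varepsilon N/2$, and $\mu\le L$ throughout $\Lambda$. A finite group of isometries fixes a point. The orientation-preserving subgroup of $\Lambda$ has index at most two and order greater than 60, so it is cyclic or dihedral. Thus, for some axis $\ell$,
$$R_n\le\Lambda,\qquad n\ge\varepsilon N/8.$$

### S2.3 Rounding to complete rings

Every $R_n$-orbit off $\ell$ is a regular $n$-gon. Let $\Omega$ be the union of those orbits in which $Y$ occupies more than half of the vertices. An orbit containing $a$ points of $Y$ contributes
$$\frac{a(n-a)}{n}\ge\frac12\min(a,n-a)$$
to the average of $\mu$ over $R_n$. That average is at most $L$, so $|(Y\setminus\ell)\,\triangle\,\Omega|\le2L$. With $\beta=2L+2h$, we obtain
$$|(X\setminus\ell)\,\triangle\,\Omega|\le\beta,\qquad|(Y\setminus\ell)\,\triangle\,\Omega|\le\beta. \tag{S4}$$

The number $r$ of orbits in $\Omega$ is at most $(N+\beta)/n=O(1)$. It is also positive. Indeed, every element of $T(B)$ sends some point of $B$ off $\ell$, so Lemma 3 gives
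$$3c\,|Y\setminus\ell|\ge|T(B)|\ge\varepsilon N/2,$$
and hence $|Y\setminus\ell|>\beta$.

Let $\Gamma_0\le\mathcal G$ be the group preserving $\ell$ and $\Omega$. It fixes the centroid of $\Omega$, which lies on $\ell$. In cylindrical coordinates centered there, its elements have the form
$$(\rho,\theta,z)\longmapsto(\rho,\ \alpha\pm\theta,\ \pm z), \tag{S5}$$
with independent signs. In particular, at most four elements of $\Gamma_0$ send a given point off $\ell$ to a given image.

### S2.4 Stray points and the axis

The remaining argument uses only (S4), (S5) and $w\ge\varepsilon N$, so it is symmetric in $X$ and $Y$.

Choose $P\subset X\cap\Omega$ with $\beta+2r+3$ points in each of the $r$ orbits. If $g\in T(P)$, then at most $\beta$ points of $P$ are sent outside $\Omega\cup\ell$. Lemma 4 applies to the remaining points. Therefore $T(P)\subset\Gamma_0$.

Suppose that $x\in X\setminus(\Omega\cup\ell)$. Every element of $T(P\cup\{x\})$ sends $x$ to one of at most $\beta$ points of $Y\setminus(\Omega\cup\ell)$. By (S1) and (S5),
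$$w\le|P|+1+4\beta=O(1),$$
a contradiction. Thus $X\subset\Omega\cup\ell$, and likewise $Y\subset\Omega\cup\ell$.

The group $\Gamma_0$ induces at most two maps on $\ell$. If none of them sends $X\cap\ell$ into $Y\cap\ell$, adding at most two points to $P$ produces a witness, again a contradiction. Some $g\in\Gamma_0$ therefore sends $X\cap\ell$ into $Y\cap\ell$. The symmetric statement shows that these two sets have equal size. Replacing $X$ and $P$ by $gX$ and $gP$, we obtain $X\cap\ell=Y\cap\ell=:A$.

This gives (2), with $|H_X|=|H_Y|\le\beta$. The vacancy sets are nonempty because $X\ne Y$.

Finally, every element of $\Gamma_0\setminus\Gamma$ acts on $\ell$ by $z\mapsto-z$. If such elements exist, some point of $A$ has its mirror image outside $A$. Adding that point to $P$ excludes all of them. The same construction works in $Y$. This proves Proposition 1(a) and the pinning property. □

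## S3 Elimination of vacancy patterns

We now prove Proposition 1(b). Assume $w\ge\varepsilon N$ with $\varepsilon>4/7$, and apply S2 with $1/2$ in place of $\varepsilon$. Blocking refers to the group $\Gamma$ in the pinning property.

### S3.1 Blocking sets must be large

Let $F\subset H_Y$ with $1\le|F|\le3$, and suppose that $Z\subset\Omega$ blocks $F$. Put $S=P\cup(Z\setminus H_X)\subset X$.

If $g\in T(S)$, then $g\in\Gamma$, so some $p\in Z$ has $gp\in F$. Since $gS\subset Y$, this point $p$ lies in $H_X$. By (S5), there are at most $4|H_X||F|\le12\beta$ such elements $g$. Thus (S1) gives
$$w\le|Z|+|P|+12\beta. \tag{S6}$$
The same holds for $F\subset H_X$. Since $|\Omega|\le N+\beta$, we conclude for large $N$:

> $(*)$ Every subset of $\Omega$ that blocks a set of one, two or three vacancies of the same cloud has more than $\frac47|\Omega|$ points.

### S3.2 All vacancies lie in one orbit

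The $\Gamma$-orbit of a vacancy blocks that vacancy. By $(*)$, it contains more than half of $\Omega$. All vacancies of both clouds therefore lie in a single $\Gamma$-orbit $\Omega'$.

If each cloud had only one vacancy, an element of $\Gamma$ would map $X$ to $Y$. Each therefore has at least two.

### S3.3 Only three angles are possible

Let $u,v$ be distinct vacancies of the same cloud. By (S5), they have the same coordinate $\rho$, and $z_v=\sigma z_u$ for some $\sigma=\pm1$. Take $\sigma=1$ if $z_u=0$. Put $\varphi=\theta_v-\theta_u$ and define
$$\tau(\rho,\theta,z)=(\rho,\theta+\varphi,\sigma z).$$
Then $v=\tau u$, and every element of $\Gamma$ conjugates $\tau$ to $\tau$ or $\tau^{-1}$.

Consider the graph on $\Omega'$ whose edges are the $\Gamma$-images of $\{u,v\}$. It is vertex-transitive, and the neighbors of any vertex $p$ lie in $\{\tau p,\tau^{-1}p\}$. If its degree is one, half of $\Omega'$ blocks $\{u,v\}$, contrary to $(*)$.

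Its degree is therefore two. Every pair $\{p,\tau p\}$ with $p\in\Omega'$ is then an edge, and the components are cycles of a common length $q\ge3$. Taking $\lceil q/2\rceil$ suitable vertices from each cycle blocks $\{u,v\}$. Since $\lceil q/2\rceil/q\le4/7$ unless $q\in\{3,5\}$, condition $(*)$ forces $q\in\{3,5\}$. As $q$ is odd, $\sigma=1$. We have proved:

- Any two vacancies of one cloud lie on a common circle about $\ell$.
- Their angular difference has order $q=3$ or $q=5$, so their separation is $120^\circ$, $72^\circ$ or $144^\circ$.
- The set $\Omega'$ is a union of $R_q$-orbits, and $\Gamma$ is transitive on the pairs in $\Omega'$ that lie on a common circle about $\ell$ and have that separation.

### S3.4 There are exactly two vacancies

Suppose that $F$ consists of three vacancies of one cloud. An angle of order three and an angle of order five differ by an angle of order fifteen. By S3.3, the three points of $F$ must therefore lie in one $R_q$-orbit, with $q\in\{3,5\}$. The group $\Gamma$ permutes the $R_q$-orbits in $\Omega'$ isometrically.

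If $q=3$, one vertex from each triangle blocks $F$.

If $q=5$, the complement of $F$ in its pentagon is a side or a diagonal, and it is of the same kind for every image of $F$. Choose a pair of the other kind in each pentagon. No image of $F$ avoids the chosen pair in its pentagon, so these pairs together block $F$.

The two blocking sets have sizes $|\Omega'|/3$ and $2|\Omega'|/5$, contrary to $(*)$. Hence $|H_X|=|H_Y|=2$.

### S3.5 The exact witness size

The separations of $H_X$ and $H_Y$ differ, since otherwise the transitivity in S3.3 would make $X$ and $Y$ congruent. At least one of them therefore has order five. Exchanging the clouds if necessary, assume that it is $H_Y$.

The images of $H_Y$ are the edges of disjoint five-cycles covering $\Omega'$, and $H_X$ is not one of these edges. In each cycle, choose two nonadjacent vertices that include all points of $H_X$ in that cycle. Let $Z$ consist of all the other vertices. Then
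$$Z\subset X,\qquad Z\text{ blocks }H_Y,\qquad|Z|=\tfrac35|\Omega'|.$$

By $(*)$, we have $|\Omega'|>\frac{20}{21}|\Omega|$. Stabilizers of points off the axis have order at most four, so any other $\Gamma$-orbit in $\Omega$ would have at least $|\Omega'|/4$ points. Consequently $\Omega'=\Omega$. In particular, five divides $|\Omega|$, and $\Omega$ lies on at most two circles.

The set $Z$ meets every $R_5$-orbit in $\Omega$. By (S6) it is large, so it has at least seven points on one circle. Suppose that $gZ\subset Y$ for some $g\in\mathcal G$. Lemma 4, with $n=5$ and $r=2$, gives $g\in\Gamma_0$. By (S5), the pair $g^{-1}H_Y\subset\Omega$ lies on one circle about $\ell$ and has the same separation as $H_Y$. It is therefore an edge, and so it meets $Z$. This contradicts $gZ\subset Y$. Thus $Z$ is a witness, and $w\le3|\Omega|/5$.

Conversely, the images of either vacancy pair form disjoint five-cycles or disjoint triangles covering $\Omega$. Neither pair can be blocked by fewer than $3|\Omega|/5$ points. Lemma 2, applied to $W=\Omega\cup A$, gives $w\ge3|\Omega|/5$. □

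**Explicit constants.** For $O(3)$, the application of S2 with parameter $1/2$ allows
$$c=10,\qquad h=47,\qquad t=80,\qquad L=22654,\qquad\beta=45402.$$
For $N\ge10^8$, all size requirements in S2 hold, $r\le16$, and $|P|+12\beta<1.3\cdot10^6$. Since $0.59N-1.3\cdot10^6>\frac47(N+\beta)$, condition $(*)$ holds with $\varepsilon=0.59$. This gives the value $N_0=10^8$ stated in Section 7.

## S4 Partial reconstruction

We prove Theorem 2. Put $\lambda=k^{-1}\ln(N/k)$, so that the claim is $\Delta_k(N)\sim N(1-e^{-\lambda})$. It suffices to prove each bound along subsequences, which lets us treat ranges of $k$ separately. We use the concavity inequality
$$1-e^{-a\lambda}\le a(1-e^{-\lambda})\qquad(a\ge1), \tag{S7}$$
which reverses for $0\le a\le1$. Fix $\eta\in(0,1)$. It tends to zero at the end of each argument.

### S4.1 Upper bound

If $k$ is bounded, then $\lambda\to\infty$, and the bound $\Delta_k(N)\le N$ suffices.

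Let $k\to\infty$. Suppose that $\mathcal S_k(X)=\mathcal S_k(Y)$ and $h=\delta(X,Y)\ge1$. Then $w>k$, and the last term of (S2) vanishes. With $j=\lfloor(1-\eta)k\rfloor$ we obtain
$$cN(1-h/N)^j\ge k-j-3\ge\eta k/2.$$
Since $N/k\to\infty$,
$$-\ln(1-h/N)\le\frac{\ln(N/k)+\ln(2c/\eta)}{j}=\frac{1+o(1)}{1-\eta}\,\lambda.$$
By (S7), $h\le(1+o(1))N(1-e^{-\lambda})/(1-\eta)$, as required.

### S4.2 Random vacancy patterns

Part (a) of the next lemma follows the proof of Theorem 1.2 in Alon et al. (2009).

**Lemma 5.** *Consider a sequence of parameters $q\to\infty$, $s\ge1$ and $p\in[\eta,1)$ with*
$$qp^s\ge2s^3\ln q,\qquad(1-p)q/\ln q\to\infty.$$
*Then there are $H,H'\subset\mathbb Z_q$, of equal size $(1+o(1))(1-p)q$, such that:*

*(a) every set of at most $s$ residues has a translate avoiding $H$ and a translate avoiding $H'$;*

*(b) $|H'\setminus(a\pm H)|\ge(1-o(1))p(1-p)q$ for all $a\in\mathbb Z_q$ and both signs.*

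*Proof.* Include each residue in each of $H,H'$ independently with probability $1-p$.

A translate of an $s$-set meets at most $s^2$ translates of that set, counting itself. We can therefore choose at least $q/s^2$ pairwise disjoint translates. The probability that all of them meet $H$ is at most $\exp(-qp^s/s^2)\le q^{-2s}$. A union bound over at most $q^s$ sets, for both $H$ and $H'$, proves (a) with probability $1-o(1)$.

Each of the $2q$ quantities in (b) is binomial with mean $p(1-p)q\gg\ln q$. Chernoff's inequality gives (b) and the asymptotic sizes with probability $1-o(1)$. Finally, remove $o((1-p)q)$ elements from the larger set to equalize the sizes. This preserves (a), and it preserves (b) because $p\ge\eta$. □

Suppose now that $m\ge1$ satisfies
$$k\le sm,\qquad qm-|H|\le N. \tag{S8}$$
Label the vertices of a regular $qm$-gon about the origin by $\mathbb Z_{qm}$, and identify $\mathbb Z_q$ with its subgroup of index $m$. Form $X$ and $Y$ by deleting $H$ and $H'$, respectively, and adding common points on the axis until each cloud has $N$ points.

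Any $k$ vertices include at most $s$ points of some coset of $\mathbb Z_q$. Rotate that coset onto $\mathbb Z_q$ and apply (a). This shows that no $k$ points block $H$ or $H'$. By Lemma 2, $\mathcal S_k(X)=\mathcal S_k(Y)$.

To bound $\delta(X,Y)$, consider any $g\in\mathcal G$.

- If $g$ preserves the polygon, it acts as $x\mapsto a\pm x$, and $gX\setminus Y\supset H'\setminus gH$. Either $a$ lies in the subgroup and (b) applies, or $gH$ is disjoint from $H'$.
- If $g$ preserves the circumscribed circle but not the polygon, it sends no vertex into $Y$.
- If $g$ does not preserve the circle, it sends at most four vertices into the union of the circle and the axis.

In the last two cases, $|gX\setminus Y|\ge q-|H|-4=(1+o(1))pq$. Hence
$$\Delta_k(N)\ge\delta(X,Y)\ge(1-o(1))\,p(1-p)q. \tag{S9}$$

### S4.3 Choice of parameters

**The range $k\le(\ln N)^3$.** Take
$$m=1,\qquad s=k,\qquad p=\max\{\eta,e^{-(1-\eta)\lambda}\},\qquad q=\lfloor(1-\eta)N/p\rfloor.$$
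Then $q=\Theta(N)$ and $p^s\ge N^{\eta-1}$. Also $\lambda\ge(\ln N)^{-3}$ for large $N$. Both hypotheses of Lemma 5 follow, and (S8) holds because $q-|H|=(1-\eta+o(1))N$.

The reverse form of (S7) gives $1-p\ge(1-\eta)(1-e^{-\lambda})$. Thus (S9) yields
$$\Delta_k(N)\ge\big((1-\eta)^2-o(1)\big)N(1-e^{-\lambda}).$$

**The range $k>(\ln N)^3$.** Put $\nu=N/k\to\infty$ and take
$$s=\lceil(\ln\nu)^2\rceil,\qquad m=\lceil k/s\rceil,\qquad q=\lfloor N/m\rfloor,\qquad p=\nu^{-(1-\eta)/s}.$$
Condition (S8) is immediate. Since $k/s\to\infty$, we have
$$q\sim s\nu,\qquad p\to1,\qquad qp^s\sim s\nu^\eta,\qquad(1-p)q\sim(1-\eta)\nu\ln\nu.$$
Lemma 5 applies, and (S9) gives $\Delta_k(N)\ge(1-\eta-o(1))\nu\ln\nu$. In this range $\lambda\to0$, so $N(1-e^{-\lambda})\sim\nu\ln\nu$.

Letting $\eta\to0$ completes the proof of Theorem 2. □

## S5 Four points from the set of three-cards

We prove the positive part of Theorem 3. For $N\le3$, the whole cloud is a card.

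For $N=4$, color each edge of the complete graph on the cloud by its two-point card. Represent a triangle by the sum of its three edge colors in the free abelian group on the colors. Equal set decks give two colorings with the same set of triangles.

**The multiplicities agree.** The four triangles of a coloring sum to twice the sum of its six edges, and hence to zero modulo two. Two distinct triangles that agree modulo two have the forms $2a+z$ and $2b+z$, with $a\ne b$. If the multiplicities differ between the colorings, there are either two or three distinct triangles.

With three distinct triangles, we may write the two lists as $(P,P,Q,R)$ and $(P,Q,Q,R)$. Parity gives
$$P=2a+z,\qquad Q=2b+z,\qquad R=2b'+z,$$
with $a,b,b'$ distinct. The first coloring has edge sum $2a+b+b'+2z$. Its triangle $Q$ needs two edges of color $b$, so $b=z$. Likewise $b'=z$, a contradiction.

With two distinct triangles, we may assume that the first list is $(P,P,P,Q)$ and that the second contains $Q$ at least twice. Parity gives $P=2a+z$ and $Q=2b+z$, with $a\ne b$. The first edge sum is $3a+b+2z$, which again forces $b=z$. In the second coloring, two copies of $Q=3z$ cover five edges. This leaves at most one edge of color $a$, whereas $P$ needs two.

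**The colorings are isomorphic.** Label the vertices so that triangle $123$ has the same colors $e_1,e_2,e_3$ in both colorings, with $e_i$ opposite vertex $i$. Let $s_i$ and $s_i'$ be the two colors of edge $i4$. The edge sums agree, so $\sum s_i=\sum s_i'=:\Sigma$.

The triangle omitting vertex $i\le3$ is $\Sigma+e_i-s_i$ in the first coloring and $\Sigma+e_i-s_i'$ in the second. The multisets of differences $e_i-s_i$ and $e_i-s_i'$ therefore agree. A nonzero difference determines its ordered pair of colors. The remaining pairs have the form $(e,e)$ and are determined by the unused members of $e_1,e_2,e_3$. Thus the multisets of pairs $(e_i,s_i)$ and $(e_i,s_i')$ agree, and a permutation of $\{1,2,3\}$ identifies the colorings.

For $E(3)$, the colors give all distances. For $O(3)$, they give $x_i\cdot x_j$ and $\|x_i\|^2+\|x_j\|^2$ for all $i\ne j$, and hence the Gram matrix. In both cases the clouds are congruent. □

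## S6 Reconstruction with multiplicities

We prove Proposition 2. Let $X,Y$ be noncongruent $N$-point clouds. If $w\le4$, their decks differ by order four. Otherwise choose $B$ as in Lemma 3. For $Z\subset X$, define
$$f(Z)=\big|\{g:gB\subset X,\ X\cap g^{-1}X=Z\}\big|-\big|\{g:gB\subset Y,\ X\cap g^{-1}Y=Z\}\big|.$$
Then $f(X)>0$, and at most $2cN$ sets $Z$ have $f(Z)\ne0$.

Start with the family of these sets. While it has more than one member, choose a point belonging to some members but not all, and keep the smaller of the two resulting classes. This produces $J\subset X$ with $|J|\le\log_2(2cN)$, and a trace $J_0\subset J$ attained by exactly one member of the original family. Hence
$$\sum_{Z:\,Z\cap J=J_0}f(Z)\ne0.$$
By inclusion–exclusion, $\sum_{Z\supset I}f(Z)\ne0$ for some $I\subset J$.

The numbers of elements of $\mathcal G$ sending $B\cup I$ into $X$ and into $Y$ are therefore different. Each number is the multiplicity of the card $[B\cup I]$ in that cloud, multiplied by the order of the finite symmetry group of $B\cup I$. The decks thus differ at order at most $3+\log_2(2cN)$. □
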